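# On the Convergence of Optimal Transport with Randomly Re-Matched Minibatches

Claude

*Autonomous unpublished manuscript*

## Abstract

A large optimal transport problem can be approached by storing a pairing of $n$ sources with $n$ targets and repeatedly re-matching a random minibatch of $k$ pairs. This scheme is used to couple noise with data in flow matching, and it underlies swap-based transport solvers. It is known to stop at some stationary pairing. To our knowledge, the number of steps needed to approach the optimum has remained open.

We determine this number for the quadratic cost. If every minibatch is solved exactly, accuracy $\varepsilon$ requires $k=\Omega(1/\varepsilon)$. For $d\ge\log n$ and batch sizes up to a fixed power of $n$, it then takes $n^{\Theta(1/\varepsilon)}$ steps in the worst case, even from a uniformly random pairing. Both obstacles disappear if the matching inside each minibatch is sampled from a Gibbs distribution. Batches of size two then reach accuracy $\varepsilon$ in $n(d/\varepsilon)^{O(d)}$ steps for a large Gaussian sample and any bounded targets. On an arbitrary instance, after replication and padding, they reach it in $\mathrm{poly}(n,d,1/\varepsilon)$ steps.

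## 1 Introduction

Optimal transport (OT) supplies couplings for generative modeling, but the full problem is often too large to solve during training. The usual substitute is OT on random minibatches (Fatras et al., 2020; Pooladian et al., 2023; Tong et al., 2024). The resulting coupling is biased, and drawing more independent minibatches does not reduce the bias. A natural remedy is to keep each local solution, so that later minibatches build on earlier ones (Davtyan et al., 2025). This leads to our question:

> *Can repeated re-matching of small random minibatches recover the optimal coupling, and how many steps does it take?*

The two approaches can be written side by side:

$$\sigma^\star=\texttt{OT}(x_1,\dots,x_n;\,y_1,\dots,y_n)\qquad\text{vs.}\qquad\sigma_{t+1}=\texttt{Rematch}(\sigma_t,I_t).$$

Here $\sigma_t$ is the stored permutation and $I_t$ is a random set of $k$ sources. The operation $\texttt{Rematch}$ redistributes the targets held by these sources. We study the *exact rule*, which picks the best redistribution, and the *Gibbs rule*, which samples one at a small temperature.

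**Challenges.** Three difficulties arise. $i)$ A bad stationary pairing gives no lower bound for a random start, because the algorithm may never visit it. $ii)$ The stored pairs become dependent, so results about one independent minibatch cannot be iterated. $iii)$ At low temperature the Gibbs rule accepts a costly swap with exponentially small probability, so comparison with unbiased shuffling gives only exponential bounds.

**Motivation and connection to existing methods.**

*Flow matching.* LOOM-CFM (Davtyan et al., 2025) stores a noise–data assignment and updates it by exact OT on each minibatch. Its basic assignment update is the exact rule.

*Swap-based solvers.* Iterated swapping (Puccetti, 2017) and collision dynamics (Sadr & Gorji, 2024) exchange two targets whenever this lowers the cost. With random pairs, this is the exact rule for $k=2$.

**Contributions.**

- For the exact rule, we give upper and lower bounds on the number of steps. Their exponents match up to a constant when $d\ge\log n$, and up to a factor $\log(1/\varepsilon)$ whenever $d\gtrsim\log(k/\varepsilon)$. The lower bound holds from a random start, under any tie-breaking.
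- For the Gibbs rule, we prove convergence from any start and for any $k\ge2$. The residual error is set by the temperature, and the rate is polynomial in it.
- We give one instance on which the two rules are exponentially separated.

**Main statement** (*Informal*). *Exact re-matching needs batches of size $\Theta(1/\varepsilon)$ and a number of steps exponential in $1/\varepsilon$. Gibbs re-matching needs batches of size two and a number of steps polynomial in $1/\varepsilon$, provided the sources leave no holes between them. Holes can always be filled by padding.*

## 2 Related Works

**Minibatch OT.** Fatras et al. (2020) and Boité et al. (2026) study the average of independent minibatch plans. The latter prove consistency and rates as the batch grows. Davtyan et al. (2025) show that the stored iteration converges to a stationary plan, which may be suboptimal. Chambolle & Hertrich (2026) show that minibatch OT lowers the cost unless the plan is $k$-cyclically monotone, and they study its limit points in combination with reflow. Small rotations are classical examples of such plans (Asplund, 1970). *We bound the number of steps, and we show that the algorithm runs into a trap from its usual initialization.*

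**Local search for matchings.** Short augmentations suffice for approximate matching (Hopcroft & Karp, 1973), and our upper bound for the exact rule adapts this idea. Long augmenting paths are a known obstacle for annealing and randomized local search (Sasaki & Hajek, 1988; Giel & Wegener, 2003). *Our lower bound concerns Euclidean assignment, where every state is a perfect matching and each step solves an entire minibatch.*

**Gibbs measures and global solvers.** The Gibbs measure on permutations is a discrete Schrödinger bridge (Harchaoui et al., 2024). Jerrum et al. (2004) sample it in polynomial time using near-perfect matchings and learned auxiliary weights. Sinkhorn's algorithm approximates OT efficiently using dual variables (Altschuler et al., 2017), and we do not improve on its running time. Our analysis borrows the entropy method of Guo et al. (1988) and the stable soft-max selection of Bassily et al. (2016). *The schemes we study store only a pairing and see only one minibatch at a time.*

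## 3 Re-Matching with Random Minibatches

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote small and large positive absolute constants, whose values may change between occurrences.

Fix sources $x_1,\dots,x_n\in\mathbb R^d$ and targets $y_1,\dots,y_n\in\mathbb B$. Repeated points are allowed. The value and the gap of a permutation $\sigma$ are

$$W(\sigma)=\sum_{i=1}^n\langle x_i,y_{\sigma(i)}\rangle,\qquad \Delta(\sigma)=\frac1n\Big(\max_{\sigma'}W(\sigma')-W(\sigma)\Big).$$

Expanding the square shows that $\Delta$ is the excess average transport cost for $\frac12|x-y|^2$.

> **Algorithm 1: Random Minibatch Re-Matching**
>
> **Input:** batch size $2\le k\le n$, initial permutation $\sigma_0$, a local rule.
>
> For $t=0,1,\dots$:
> 1. Draw a uniformly random ordered tuple $I_t$ of $k$ distinct indices.
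> 2. Let $\mathcal N_t$ be the set of permutations that agree with $\sigma_t$ outside $I_t$.
> 3. *Exact rule:* let $\sigma_{t+1}$ be any maximizer of $W$ on $\mathcal N_t$.
>
>    *Gibbs rule:* draw $\sigma_{t+1}\in\mathcal N_t$ with probability proportional to $e^{W(\sigma_{t+1})/\eta}$.

For $k=2$, the Gibbs rule swaps the targets of $(x,y)$ and $(x',y')$ with probability $1/(1+e^{\langle x-x',y-y'\rangle/\eta})$. A *random start* means that $\sigma_0$ is uniform.

## 4 Convergence for the Quadratic Cost

We begin with a limit that applies to every rule. A source can only receive a target that it has met in some minibatch.

**Proposition 1.** *Let $0<\varepsilon\le1/4$, let $M=\lfloor(4\varepsilon)^{-d/2}\rfloor$, and let $M$ divide $n$. There is an instance in $\mathbb B$ on which, from a random start and under any local rule, $\mathbb E\Delta(\sigma_t)\le\varepsilon$ requires $t\ge(M/2-1)\,n/k^2$.*

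### 4.1 Tight Convergence Result under the Exact Rule

**Theorem 1.** *Let the sources lie in $\mathbb B$, let $0<\varepsilon\le1$, and let $k\ge L=\lceil8/\varepsilon\rceil$. From any start, the expected number of steps until the exact rule reaches $\Delta\le\varepsilon$ is at most*

$$\frac{16n}{\varepsilon}\,\min\big\{n,\,(C/\varepsilon)^{2d+3}\big\}^{L}.$$

Neither the batch size nor the factor $1/\varepsilon$ in the exponent can be improved by more than a constant.

**Theorem 2.** *Let $0<\varepsilon\le c$, and suppose that $\Lambda:=\min\{n,e^d\}\ge(k/\varepsilon)^C$. There is an instance in $\mathbb B$ on which the exact rule, from a random start, satisfies*

$$\mathbb E\Delta(\sigma_t)\ge\varepsilon\qquad\text{for all }t\le n\Lambda^{c/\varepsilon}.$$

*If $k\le c/\varepsilon$, the inequality holds for all $t$.*

For $d\ge\log n$ and $C/\varepsilon\le k\le\varepsilon n^c$, the worst-case number of steps is therefore $n^{\Theta(1/\varepsilon)}$. For $n\ge e^d\ge(k/\varepsilon)^C$ and $k\ge C/\varepsilon$, it lies between $ne^{cd/\varepsilon}$ and $ne^{C(d/\varepsilon)\log(1/\varepsilon)}$.

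The proofs are in Appendices B and C. The lower bound has three steps:

1. We embed many disjoint weighted paths of length about $1/\varepsilon$. The optimum uses the slightly lighter edges, which form a perfect matching.
2. Local moves prefer the heavier edges. This leaves a constant fraction of the sources at one end of each path without a good partner.
3. Apart from events of negligible total effect, a repair needs an entire path to appear in one minibatch.

### 4.2 Generic Convergence Result under the Gibbs Rule

The following assumption says that the region between the sources is populated. A small set of outliers is allowed.

**Assumption 1.** *Let $0<\eta\le1$ and $r=\eta/4$. There is a core set $S\subseteq[n]$ with the following properties.*

1. *Core sources lie in $\mathbb B$, and $\tau:=\frac1n\sum_{i\notin S}\max\{1,|x_i|\}\le1$.*
2. *The core sources can be partitioned into at most $M$ cells of diameter at most $r$, and so can the targets.*
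3. *Every point of $\mathcal K=\bigcup_{i,j\in S}\mathrm{conv}\{0,x_i,x_j\}$ has at least $pn$ sources within distance $r$, where $p>0$.*

Let $P_t$ be the law of $\sigma_t$, and put $H=\frac1n\mathrm{KL}(P_0\|\mathrm{Unif})$. Then $H=0$ for a random start, and $H\le\log n$ for every start.

**Theorem 3.** *Under Assumption 1, for every $2\le k\le n$, the Gibbs rule satisfies*

$$\frac1T\sum_{t<T}\mathbb E\Delta(\sigma_t)\le\eta\Big(20+\log\frac{M^2}{\eta}\Big)+8\tau+\frac{CdM^2}{\eta^3p^2}\left(\sqrt{\frac{(1+H)n}{T}}+\sqrt{\frac{d\log n}{n}}\right).$$

The left side is the expected gap at a uniformly random stopping time. The batch size does not appear on the right, and no term is exponential in $1/\eta$. The proof is in Appendix D and proceeds as follows:

1. Relative entropy to the Gibbs measure decreases, so most steps produce little entropy.
2. At those steps, the local distribution of targets near a point $z$ changes with $z$ almost as an exponential family does.
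3. Its mean is then almost the gradient of a convex function. That function certifies near-optimality.

**Noise–data coupling.** Gaussian sources satisfy the assumption after rescaling, whatever the targets are.

**Corollary 1.** *Let $0<\varepsilon\le1/2$ and $n\ge(d/\varepsilon)^{Cd}$. Draw the sources independently from $\mathcal N(0,I_d/d)$ or from the uniform law on $\mathbb B$. There is a temperature such that the following holds with probability at least $0.99$. For all targets in $\mathbb B$, all starts and all $k\ge2$, the Gibbs rule has time-averaged expected gap at most $\varepsilon$ once*

$$T\ge(1+H)\,n\,(d/\varepsilon)^{Cd}.$$

**Arbitrary instances.** In general we replicate the data and add a few dummy pairs, whose sources are convex combinations of real sources and the origin.

**Corollary 2.** *Let $0<\varepsilon\le1/2$ and $\Lambda_1=\min\{n,(d/\varepsilon)^d\}$. Every instance in $\mathbb B$ can be replicated and padded so that the Gibbs rule, with $k=2$ and a random start, yields a transport plan of expected gap at most $\varepsilon$ within $n(d\Lambda_1/\varepsilon)^C$ steps.*

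**Separation on one instance.** Densely spread sources do not rescue the exact rule.

**Proposition 2.** *Let $d$ be even, $0<\beta\le c$, $n\ge(50/\beta)^{d+4}$ and $k\le\beta^{-d/2}$. Draw the $x_i$ independently and uniformly from $\mathbb B$. Let $y_i=Rx_i$, where $R$ rotates each of $d/2$ orthogonal coordinate planes by $\beta$. From the identity pairing, the exact rule has $\mathbb E\Delta(\sigma_t)\ge\beta^2/10$ for all $t\le\beta^{-d/\beta}/5$. The expectation includes the sources.*

Take $\beta=\sqrt{10\varepsilon}$ and $n=\lceil(d/\varepsilon)^{Cd}\rceil$. On the same data and from the same start, the exact rule needs $\varepsilon^{-\Omega(d/\sqrt\varepsilon)}$ steps, while the Gibbs rule needs $(d/\varepsilon)^{O(d)}$.

## 5 Conclusion

We determined the batch size needed by exact minibatch re-matching and, in high dimension, the order of the exponent in its running time. Sampling each local matching removes the batch-size requirement and makes the dependence on $1/\varepsilon$ polynomial.

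Some questions remain. For very large $n$, the exponents in Theorems 1 and 2 differ by a factor $\log(1/\varepsilon)$. The constants in the exponents for the Gibbs rule are not optimized, and its guarantee concerns a random iterate. Finally, Theorem 2 uses specially constructed sources. We do not know whether a similar bound holds for Gaussian sources from a random start.

## References

- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.* 18, 1970.
- R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
- S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
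- A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- A. Davtyan, L. T. Dadi, V. Cevher, P. Favaro. Faster inference of flow-based generative models via improved data-noise coupling. ICLR, 2025. arXiv:2603.15279.
- K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. AISTATS, 2020.
- O. Giel, I. Wegener. Evolutionary algorithms and the maximum matching problem. STACS, 2003.
- M. Z. Guo, G. C. Papanicolaou, S. R. S. Varadhan. Nonlinear diffusion limit for a system with nearest neighbor interactions. *Comm. Math. Phys.*, 1988.
- Z. Harchaoui, L. Liu, S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 2024.
- J. Hopcroft, R. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM J. Comput.*, 1973.
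- M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 2004.
- A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. ICML, 2023.
- G. Puccetti. An algorithm to approximate the optimal expected inner product of two vectors with given marginals. *J. Math. Anal. Appl.*, 2017.
- M. Sadr, H. Gorji. Collision-based dynamics for multi-marginal optimal transport. Preprint, 2024.
- G. Sasaki, B. Hajek. The time complexity of maximum matching by simulated annealing. *J. ACM*, 1988.
- A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.

## A Preliminaries

We use the following facts.

**Property 1 (Nets).** For $0<\rho\le1$, the ball $\mathbb B$ has a $\rho$-net of size at most $(3/\rho)^d$. It has a partition into at most $(5/\rho)^d$ cells of diameter at most $\rho$. It also contains at least $\rho^{-d}$ points at mutual distance at least $\rho$.

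**Property 2 (Pinsker).** If $|F|\le1$, then $|\mathbb E_PF-\mathbb E_QF|\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.

**Property 3 (Berge).** A matching that does not have maximum cardinality has an augmenting path.

**Property 4 (Meetings).** Any $\ell$ specified stored pairs all lie in the next batch with probability at most $(k/n)^\ell$. Hence, from a random start and under any rule,

$$\mathbb P(\sigma_t(i)=j)\le\frac1n+\frac{tk^2}{n^2}.\tag{1}$$

Indeed, source $i$ can acquire target $j$ only in a batch that also contains the current holder of $j$.

## B Proof of Theorem 1

Suppose that $\Delta(\sigma)>\varepsilon$. Let $\kappa(i)$ be the source that receives target $\sigma(i)$ in a fixed optimal assignment.

Keep the cycles of $\kappa$ of length at most $L$. Cut each cycle of length $\ell>L$ into $\lceil\ell/L\rceil\le2\ell/L$ arcs of length at most $L$. Close each arc by sending its last target to its first source, which loses at most $2$. We obtain disjoint groups of size at most $L$ whose cyclic re-matchings have total gain at least

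$$n\varepsilon-4n/L\ge n\varepsilon/2.$$

Partition $\mathbb B$ into cells of diameter at most $\varepsilon/32$. This gives $Q\le(160/\varepsilon)^{2d}$ product cells. Call a product cell *sparse* if it holds fewer than $\xi n$ stored pairs, where $\xi=\varepsilon/(8LQ)$. At most $Q\xi n$ groups meet a sparse cell, and their total gain is at most $2LQ\xi n=n\varepsilon/4$. So some group of size $\ell\le L$ avoids all sparse cells and has gain at least $\ell\varepsilon/4$.

Replace its pairs by any distinct stored pairs from the same cells. Each of the $2\ell$ inner products in the gain changes by at most $\varepsilon/16$. The gain therefore remains at least $\varepsilon/8$.

Now fill the first $\ell$ batch positions from these cells in order. Each position has at least $\xi n-L$ choices. It also has at least one, because the original group consists of distinct pairs. Since $\max\{1,\xi n-L\}\ge\xi n/(L+1)$, the positions are filled in this way with probability at least

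$$\min\{n,(L+1)/\xi\}^{-L}\ge\min\{n,(C/\varepsilon)^{2d+3}\}^{-L}.$$

While $\Delta>\varepsilon$, the expected increase of $W$ per step is at least $\varepsilon/8$ times this probability. The value $W$ never decreases, and its total increase is at most $2n$. Summing over the steps proves the theorem. ∎

## C Proof of Theorem 2

**The instance.** Set

$$L=\Big\lfloor\frac1{3072\,\varepsilon}\Big\rfloor\ge2,\qquad\theta=\frac1{96L},\qquad N=\lfloor\Lambda^{1/4000}\rfloor,\qquad s=\Big\lfloor\frac n{24L^2N}\Big\rfloor.$$

By choosing the constant in the hypothesis large, we may assume that $N$ exceeds any fixed power of $kL$ and that $s\ge1$.

Take $N$ disjoint paths. Each has source types $a_j$ and target types $b_j$, ordered from left to right as

$$a_0,\ b_0,\ a_1,\ b_1,\ \dots,\ a_L,\ b_L.$$

The *light* edges $a_jb_j$ have weight $1-\theta$, and the *heavy* edges $a_{j+1}b_j$ have weight $1$. A superscript $u\in[N]$ identifies the path when needed.

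Lemma 1 realizes the types as vectors in $\mathbb R^d$. Their inner products equal the weights on edges and lie in $[-4/3,-2/3]$ on all other source–target pairs. We work with these vectors and rescale at the end.

Include $m_j$ copies of $a_j$ and of $b_j$, where $m_0=sL$ and $m_j=s(4L+j)$ for $j\ge1$. Let $n_1=N\sum_jm_j$, and fill the remaining $n-n_1$ places on each side with the zero vector. Then

$$n_1\le n/4,\qquad m_j\le n/N,\qquad Nm_0\ge\frac n{48L},\qquad s\ge\frac n{48L^2N}.\tag{2}$$

Write $\#_t(a,b)$ for the number of stored pairs of type $(a,b)$ at time $t$. Call a pair *bad* if its entries are nonzero and not adjacent. We track

$$\Phi_t=\sum_u\big[\#_t(a_1^u,b_0^u)-\#_t(a_0^u,b_0^u)\big].$$

**Step 1: Bad pairs disappear.** Let $J_t$ be the number of bad pairs. At least $n-2n_1\ge n/2$ stored pairs are always $(0,0)$. So with probability at least $J_t/(2n)$, the first batch position is bad and the second is $(0,0)$. Lemma 3 then gives $\mathbb EJ_{t+1}\le(1-\frac1{2n})\mathbb EJ_t$. For $T_0=\lceil2n\log N\rceil$ it follows that

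$$\sum_{t\ge T_0}\mathbb P(I_t\text{ contains a bad pair})\le\frac kn\sum_{t\ge T_0}\mathbb EJ_t\le\frac{2kn}N.\tag{3}$$

For $t\le T_0$, inequality (1) gives

$$\mathbb E\Phi_t\ge-Nm_0^2\Big(\frac1n+\frac{T_0k^2}{n^2}\Big)\ge-\frac{Cnk^2\log N}{N}.\tag{4}$$

**Step 2: Interior targets are rarely paired with zero.** Let

$$Y_t=\sum_u\sum_{1\le j<L}\#_t(0,b_j^u).$$

For $1\le j<L$, at least $m_{j+1}-m_j=s$ copies of $a_{j+1}$ are not paired with $b_j$. Swapping such a pair with $(0,b_j)$ gains at least $\theta$. Considering only the first two batch positions, the conditional expected increase of $W$ is at least $\theta sY_t/n^2$. The total increase of $W$ is at most $\frac73n_1\le n$. Therefore

$$\sum_{t\ge0}\mathbb EY_t\le\frac{n^3}{\theta s}\le CL^3Nn^2.\tag{5}$$

**Step 3: The drift of $\Phi$.** A *$j$-chain* is a set of $j+2$ stored pairs from one path, with types

$$(a_0,0),\ (a_1,b_0),\ \dots,\ (a_j,b_{j-1}),\ (0,b_j).$$

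Let $X_j$ be the number of $j$-chains in the batch. Let $U_u$ be the event that exactly two pairs of the batch contain a vertex of path $u$, one being $(0,b_0^u)$ and the other $(a_1^u,y)$ with $y\ne b_0^u$. We claim that

$$\Phi_{t+1}-\Phi_t\ge\sum_u\mathbf 1_{U_u}-X_0-2\sum_{j=1}^LX_j-3k\,\mathbf 1\{I_t\text{ contains a bad pair}\}.\tag{6}$$

Without a bad pair, this is Lemma 4. With one, it follows from $\Phi_{t+1}-\Phi_t\ge-2k$ and $\sum_u\mathbf 1_{U_u}\le k$.

Condition on the history up to time $t$, and put $p_2=\frac{k(k-1)}{n(n-1)}$. There are at least $m_1-m_0\ge3m_0$ choices for the second pair in $U_u$. At most $2n_1/N\le n/(2N)$ stored pairs touch path $u$. Given that the two chosen pairs are in the batch, a third such pair enters it with probability at most $k/(2N)\le1/2$. Hence

$$\sum_u\mathbb P(U_u)\ge\frac32m_0\,p_2\sum_u\#_t(0,b_0^u)\ge\mathbb EX_0.$$

By Property 4 and (2),

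$$\mathbb EX_j\le\frac kn\Big(\frac kN\Big)^{j+1}\sum_u\#_t(0,b_j^u).$$

Consequently

$$\sum_{1\le j<L}\mathbb EX_j\le\frac{k^3Y_t}{nN^2},\qquad\mathbb EX_L\le k\Big(\frac kN\Big)^{L+1},$$

and $X_L=0$ if $k<L+2$.

Sum (6) from $T_0$ onward, and use (3), (4) and (5). For every $t\ge0$,

$$\mathbb E\Phi_t\ge-\frac{Cn}N\big(k^2\log N+k^3L^3\big)-2tk\Big(\frac kN\Big)^{L+1}\mathbf 1\{k\ge L+2\}.$$

The first term has magnitude at most $n/(200L)$. The same holds for the second if $t\le nN^{L/2}$, and for all $t$ if $k<L+2$. In both cases, $\mathbb E\Phi_t\ge-n/(100L)\ge-Nm_0/2$.

**Step 4: The gap.** On each path, $\#_t(a_1,b_0)+\#_t(a_0,b_0)\le m_0$. Thus

$$\mathbb E\sum_u\#_t(a_0^u,b_0^u)\le\frac{Nm_0-\mathbb E\Phi_t}2\le\frac34Nm_0.$$

The only neighbor of $a_0$ is $b_0$. In expectation, at least $Nm_0/4\ge n/(192L)$ nonzero sources therefore contribute a nonpositive value. This gives $\mathbb EW(\sigma_t)\le n_1-n/(192L)$.

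Using all the light edges achieves $(1-\theta)n_1\ge n_1-n/(384L)$. So the expected gap is at least $1/(384L)$.

Finally, divide the sources by $4$ and the targets by $2$. This places all points in $\mathbb B$ and leaves the dynamics unchanged. The expected gap becomes at least $1/(3072L)\ge\varepsilon$. Since $N^{L/2}\ge\Lambda^{c/\varepsilon}$, the theorem follows. ∎

## D Proof of Theorem 3

**Step 1: Entropy production.** Let $\Gamma(\sigma)\propto e^{W(\sigma)/\eta}$. The update $K_I$ on batch $I$ resamples from $\Gamma$ conditionally on the values of $\sigma$ outside $I$. The chain rule gives

$$\mathrm{KL}(P_t\|\Gamma)=\mathrm{KL}(P_t\|P_tK_I)+\mathrm{KL}(P_tK_I\|\Gamma).$$

Put $D_t=\mathbb E_I\,\mathrm{KL}(P_t\|P_tK_I)$. Since $P_{t+1}=\mathbb E_IP_tK_I$, convexity yields $D_t\le\mathrm{KL}(P_t\|\Gamma)-\mathrm{KL}(P_{t+1}\|\Gamma)$. Also $|W|\le(1+\tau)n\le2n$. Therefore

$$\sum_{t\ge0}D_t\le\mathrm{KL}(P_0\|\Gamma)\le n(H+4/\eta).\tag{7}$$

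**Step 2: Test functions.** Call a function $G(x,y,x',y')$ *balanced* if

$$G(x,y,x',y')\,e^{(\langle x,y\rangle+\langle x',y'\rangle)/\eta}$$

changes sign when $y$ and $y'$ are exchanged. Define

$$V_G(\sigma)=\frac1{n(n-1)}\sum_{i\ne j}G(x_i,y_{\sigma(i)},x_j,y_{\sigma(j)}).$$

Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. Let $\psi_z(x)=\chi(|x-z|/r)$. Let $\mathcal H$ consist of the indicators of the nonempty target cells and the $d$ coordinate functions. For $z\in\mathbb B$, $l\in[d]$ and $h\in\mathcal H$, set

$$G_{z,l,h}=\frac r{12}\,\partial_{z_l}\psi_z(x)\,\psi_z(x')\,\big(h(y)-h(y')\big)\,e^{(\langle z-x,y\rangle+\langle z-x',y'\rangle)/\eta}.\tag{8}$$

This function is balanced, because $\langle z,y+y'\rangle$ is symmetric in $y,y'$ and $h(y)-h(y')$ is antisymmetric. On its support, the exponent is at most $4r/\eta=1$ in absolute value. Hence $|G_{z,l,h}|\le4e/12\le1$, and $G_{z,l,h}$ is $(C/\eta)$-Lipschitz in $z$.

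Let $\omega(\sigma)=\sup_{z,l,h}|V_{G_{z,l,h}}(\sigma)|$. Apply Lemma 5 to the functions $\pm G_{z,l,h}$ with $z$ in a $(1/n)$-net of $\mathbb B$. There are at most $2d(n+d)(3n)^d$ of them, so

$$\mathbb E\,\omega(\sigma_t)\le\sqrt{2D_t}+C\sqrt{\frac{d\log n}n}+\frac C{\eta n}.\tag{9}$$

**Step 3: From local balance to the gap.** Put

$$\delta(\sigma)=\frac{131\,d\,\omega(\sigma)}{\eta p^2},\qquad\alpha=\frac\eta{M^2}.$$

If $\delta(\sigma)\le\alpha$, Lemma 8 gives $\Delta(\sigma)\le\eta(20+\log(1/\alpha))+8\tau$. In every case $\Delta(\sigma)\le4$. By Markov's inequality,

$$\mathbb E\Delta(\sigma_t)\le\eta\Big(20+\log\frac{M^2}\eta\Big)+8\tau+\frac{524\,dM^2}{\eta^2p^2}\,\mathbb E\,\omega(\sigma_t).$$

Average over $t<T$, and apply (9), Jensen's inequality and (7). ∎

## E Proofs of the Corollaries and Propositions

**Proof of Corollary 1.** Let $\rho=1$ for uniform sources and $\rho=1+2\sqrt{\log(4800/\varepsilon)}$ for Gaussian sources. Apply Theorem 3 to the sources $x_i/\rho$, with

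$$S=\{i:|x_i|\le\rho\},\qquad\eta=\frac{c\,\varepsilon}{\rho\, d\log(d/\varepsilon)},\qquad M=(20/\eta)^d.$$

This corresponds to temperature $\rho\eta$ on the original data, whose gap is $\rho$ times larger. For small $c$, the first term of the theorem contributes at most $\varepsilon/3$.

In the uniform case $\tau=0$. In the Gaussian case, Cauchy–Schwarz and Gaussian concentration give

$$\mathbb E[\rho\tau]\le\mathbb P(|x_1|>\rho)^{1/2}\le e^{-(\rho-1)^2/4}=\varepsilon/4800.$$

So $8\rho\tau\le\varepsilon/3$ with probability at least $0.995$.

A ball of radius $r/2$ centered in $\mathbb B$ contains a ball of radius $r/4$ inside $\mathbb B$. The latter has uniform mass $(r/4)^d$ and contains a cube of side $r/(2\sqrt d)$. In both cases its mass under the rescaled source law is at least $2p:=(re^{-\rho^2/2}/6)^d$. Hoeffding's inequality and a union bound over an $(r/2)$-net verify Assumption 1(3) with probability at least $0.995$.

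The quantities $\rho$, $M$, $1/\eta$ and $1/p$ are all at most $(d/\varepsilon)^{O(d)}$. For the stated $n$ and $T$, the last term therefore contributes at most $\varepsilon/3$. ∎

**Proof of Corollary 2.** Take $\eta=c\varepsilon/\log(\Lambda_1/\varepsilon)$. The sources, and separately the targets together with $0$, can be partitioned into at most

$$M=\min\{n+1,(40/\eta)^d\}\le\Lambda_1^{O(1)}$$

cells of diameter at most $r/2$. For small $c$, we have $\eta(20+\log(M^2/\eta))\le\varepsilon/6$.

Choose one representative from each source cell. For every two representatives $\bar x,\bar x'$, possibly equal, form the points $\lambda\bar x+\lambda'\bar x'$. Here $\lambda,\lambda'$ range over the nonnegative multiples of $r/4$ with $\lambda+\lambda'\le1$. There are at most $25M^2/r^2$ such locations. Every point of every triangle $\mathrm{conv}\{0,x_i,x_j\}$ is within distance $r$ of one of them.

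Replicate each source and each target $q$ times. Add $n'=\lfloor\varepsilon nq/50\rfloor$ dummy sources, spread evenly over these locations, and $n'$ dummy targets at $0$. Take $q=\lceil(d\Lambda_1/\varepsilon)^{C}\rceil$, and let the real sources form the core. Assumption 1 holds with $\tau\le\varepsilon/50$ and $p\ge c\varepsilon\eta^2/M^2$. Theorem 3 gives expected gap at most $\varepsilon/2$ at a random time below $n(d\Lambda_1/\varepsilon)^{O(1)}$.

Reassign the real targets held by dummy sources to the real sources holding dummy targets. This loses at most $2n'$. Merging the replicas gives a transport plan for the original instance. The padded optimum is at least $q$ times the original one. So the expected gap of this plan is at most $(1+\varepsilon/50)\varepsilon/2+\varepsilon/25\le\varepsilon$. ∎

**Proof of Proposition 1.** Take $M$ points at mutual distance at least $2\sqrt\varepsilon$. Use $n/M$ copies of each as sources and as targets. The optimal cost is zero, and every pair of unequal points costs at least $2\varepsilon$. By (1), the expected fraction of equal pairs is at most $(1+tk^2/n)/M$. If $\mathbb E\Delta(\sigma_t)\le\varepsilon$, this fraction is at least $1/2$. ∎

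**Proof of Proposition 2.** The initial average cost is $(1-\cos\beta)\frac1n\sum_i|x_i|^2$. It is at most $\beta^2/2$. Since $\mathbb E|x_i|^2\ge1/2$, its expectation is at least $9\beta^2/40$.

The sources and the targets are each a uniform sample from $\mathbb B$. Match them within $Q\le(50/\beta)^d$ cells of diameter at most $\beta/10$. The expected fraction left over is at most $\sqrt{Q/n}$. So the expected optimal cost is at most $\beta^2/200+2\sqrt{Q/n}\le\beta^2/40$. Thus $\mathbb E\Delta(\sigma_0)\ge\beta^2/5$.

Consider a cyclic re-matching of $\ell\ge2$ initial pairs, with sources relabeled $x_1,\dots,x_\ell$. Identify $\mathbb R^d$ with $\mathbb C^{d/2}$ and take the unitary Fourier transform along the cycle. The gain is

$$\sum_{j=0}^{\ell-1}|\hat x_j|^2\big(\cos(\beta-2\pi j/\ell)-\cos\beta\big).$$

For $\ell\le\pi/\beta$ it is nonpositive, which is Asplund's observation. It is almost surely nonzero, being a nonzero polynomial in the sources.

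For larger $\ell$, a nonnegative gain requires $\sum_j|x_{j+1}-Rx_j|^2\le\ell\beta^2$. For every fixed $y$,

$$\mathbb E\,e^{-d|x_1-y|^2/\beta^2}\le\frac{(\pi\beta^2/d)^{d/2}}{\mathrm{vol}(\mathbb B)}\le\beta^d,$$

since $\mathrm{vol}(\mathbb B)\ge(2/\sqrt d)^d$. Drop one term of the cycle, condition successively, and apply Markov's inequality. The requirement then holds with probability at most $e^{d\ell}\beta^{d(\ell-1)}$.

A given batch can therefore change $\sigma_0$ with probability at most

$$\sum_{\ell>\pi/\beta}k^\ell e^{d\ell}\beta^{d(\ell-1)}\le\beta^{d/\beta}.$$

By time $\beta^{-d/\beta}/5$, a move has occurred with probability at most $1/5$. Hence $\mathbb E\Delta(\sigma_t)\ge\beta^2/5-\frac15\cdot\frac{\beta^2}2=\beta^2/10$. ∎

## F Lemmas for Theorem 2

**Lemma 1.** *The types can be realized in $\mathbb R^d$ with $|a|\le4$ and $|b|\le2$, so that $\langle a,b\rangle$ equals the weight on edges and lies in $[-4/3,-2/3]$ otherwise.*

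*Proof.* There are $N(L+1)\le e^{(d-1)/1600}$ target types. Random sign vectors and Hoeffding's inequality give unit vectors $v_b\in\mathbb R^{d-1}$ with $|\langle v_b,v_{b'}\rangle|\le1/20$ for $b\ne b'$.

A source type $a$ has at most two neighbors. Choose $\tilde a$ in the span of their vectors so that $\langle\tilde a,v_b\rangle$ equals one plus the edge weight for each neighbor $b$. Each coefficient has absolute value at most $2/(1-1/20)$. Hence $|\tilde a|^2\le9$, and $|\langle\tilde a,v_b\rangle|\le1/3$ for every non-neighbor $b$. Set $a=(\tilde a,-1)$ and $b=(v_b,1)$. ∎

The *batch graph* has the nonzero sources and targets of a batch as its vertices. Two vertices are adjacent when their types are. The stored pairs that are edges form a matching in this graph.

Given an old and a new matching, orient their symmetric difference. New edges point from source to target, and old edges from target to source. Each component is a directed path or cycle, and it projects to a walk on one path of types.

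**Lemma 2.** *If the projected walk ends to the right of its start, the component adds one copy of each light edge between the endpoints and removes one copy of each heavy edge between them. If it ends to the left, the signs are reversed. All other type counts are unchanged. In particular, every augmenting path has positive gain.*

*Proof.* Crossing $a_jb_j$ to the right adds a light edge, and crossing $b_ja_{j+1}$ to the right removes a heavy edge. Leftward crossings do the opposite. The net number of rightward crossings is $\pm1$ between the endpoints and zero elsewhere.

An augmenting path runs from a source to a target. Its gain is at least $1-(L+1)\theta>0$ if it goes right, and at least $1$ if it goes left. ∎

**Lemma 3.** *The edges in the output of the exact rule form a maximum-cardinality matching of the batch graph. If the input has $J$ bad pairs and $Z$ pairs $(0,0)$, the output has at most $\max\{J-Z,0\}$ bad pairs.*

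*Proof.* Suppose that the output has an augmenting path from $a$ to $b$. Apply it. If $a$ and $b$ were paired with each other, this also removes a negative pair. Otherwise, pair their two former partners. The new pair has value zero if either partner is zero. If both are nonzero, it has value at least $-4/3$ and replaces two bad pairs of value at most $-2/3$ each. By Lemma 2 the total value strictly increases in every case, a contradiction. This proves the first claim.

Let $E$ be the number of edges in the input, and use primes for the output. The quantity $Z-E-J$ equals $k$ minus the number of nonzero sources and targets in the batch, so it is preserved. A bad pair and a pair $(0,0)$ can be swapped profitably. Thus $J'>0$ forces $Z'=0$, and then

$$J'=J-Z+E-E'\le J-Z.\qquad∎$$

**Lemma 4.** *If the batch has no bad pair, then $\Phi_{t+1}-\Phi_t\ge\sum_u\mathbf 1_{U_u}-X_0-2\sum_{j\ge1}X_j$.*

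*Proof.* By Lemma 3, the output has no bad pair and its edges have maximum cardinality. By Lemma 2, a maximum-weight matching of the batch graph also has maximum cardinality. It leaves as many vertices uncovered on each side as the output does, so it too can be completed with the available zeros. Hence the output edges form a maximum-weight matching. In particular, every component of their symmetric difference with the input has nonnegative gain.

Consider one path of types. By Lemma 2, only a rightward component can decrease $\Phi$. To have nonnegative gain, it must add more light edges than it removes heavy ones. It therefore starts at a source stored as $(a_i,0)$ and ends at a target stored as $(0,b_j)$.

Such a component affects $\Phi$ only if $i=0$. In that case it crosses an old copy of every heavy edge up to $a_jb_{j-1}$, so it yields a $j$-chain. It lowers $\Phi$ by $1$ if $j=0$ and by $2$ otherwise. Different components yield different chains.

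On the event $U_u$, the unique maximum-weight matching within path $u$ is the edge $a_1^ub_0^u$. This path then contributes $+1$. ∎

## G Lemmas for Theorem 3

**Lemma 5.** *Let $\mathcal G$ be a finite family of at least two balanced functions bounded by $1$ in absolute value. Then*

$$\mathbb E\max_{G\in\mathcal G}V_G(\sigma_t)\le\sqrt{2D_t}+8\sqrt{\frac{\log|\mathcal G|}n}.$$

*Proof.* For $\lambda>0$, let $w_G(\sigma)\propto e^{\lambda V_G(\sigma)}$ be a probability vector on $\mathcal G$. Then

$$\sum_Gw_GV_G\ge\max_GV_G-\frac{\log|\mathcal G|}\lambda.$$

One swap changes each $V_G$ by at most $8/n$. Differentiating the soft-max shows that it changes $w$ by at most $16\lambda/n$ in $\ell_1$.

For a batch $I$ with first two indices $i,j$, define

$$F(\sigma,I)=\sum_Gw_G(\sigma)\,G(x_i,y_{\sigma(i)},x_j,y_{\sigma(j)}).$$

Since $I_t$ is independent of $\sigma_t$, we have $\mathbb EF(\sigma_t,I_t)=\mathbb E\sum_Gw_G(\sigma_t)V_G(\sigma_t)$. The relative entropy between the laws of $(\sigma_t,I_t)$ and $(\sigma_{t+1},I_t)$ is $D_t$. Property 2 gives

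$$\mathbb EF(\sigma_t,I_t)\le\mathbb EF(\sigma_{t+1},I_t)+\sqrt{2D_t}.$$

Now condition on $I_t$ and on the values of $\sigma_{t+1}$ outside $\{i,j\}$. Two permutations remain, with probabilities proportional to their Gibbs weights. Every balanced function of the pairs at $i$ and $j$ has conditional mean zero. Replacing $w(\sigma_{t+1})$ by its value at a fixed one of these two permutations changes $F$ by at most $16\lambda/n$. Hence $\mathbb EF(\sigma_{t+1},I_t)\le16\lambda/n$.

Choose $\lambda=\frac14\sqrt{n\log|\mathcal G|}$. ∎

For the remaining lemmas, fix $\sigma$ and write $\delta=\delta(\sigma)$. Define

$$Q_z(h)=\frac1n\sum_ih(y_{\sigma(i)})\,\psi_z(x_i)\,e^{\langle z-x_i,\,y_{\sigma(i)}\rangle/\eta},\qquad q_z(h)=\frac{Q_z(h)}{Q_z(1)}.$$

Wherever $\psi_z(x_i)\ne0$, the exponential lies in $[e^{-1/2},e^{1/2}]$. So $e^{-1/2}p\le Q_z(1)\le e^{1/2}$ on $\mathcal K$. Thus $q_z$ is a probability measure on the targets, and it is continuously differentiable in $z$ on a neighborhood of $\mathcal K$. Let $Y\sim q_z$, with mean $m(z)$ and covariance matrix $\Sigma_z$.

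**Lemma 6.** *For every $z\in\mathcal K$ and every target cell $A$,*

$$\Big|\nabla_zq_z(A)-\frac1\eta\,\mathbb E_{q_z}\big[\mathbf 1_A(Y)(Y-m(z))\big]\Big|\le\delta,\qquad\Big\|Dm(z)-\frac{\Sigma_z}\eta\Big\|_{\rm op}\le\delta.$$

*Proof.* Define $R_{z,l}(h)$ as $Q_z(h)$, with $\partial_{z_l}\psi_z$ in place of $\psi_z$. The quotient rule gives

$$\partial_{z_l}q_z(h)=\frac1\eta\mathrm{Cov}_{q_z}(h(Y),Y_l)+\frac{R_{z,l}(h)Q_z(1)-R_{z,l}(1)Q_z(h)}{Q_z(1)^2}.$$

Expand the last numerator as a double sum. Its diagonal terms vanish, and by (8) it equals $\frac{12}r(1-\frac1n)V_{G_{z,l,h}}(\sigma)$. For $h\in\mathcal H$, the last fraction is therefore at most $48e\,\omega(\sigma)/(\eta p^2)\le\delta/d$ in absolute value. Both claims follow from this entrywise bound. ∎

For $z\in\mathcal K$, define $\varphi(z)=\int_0^1\langle m(sz),z\rangle\,ds$. Note that $|\varphi|\le1$.

**Lemma 7.** *Suppose that $\delta\le\alpha$. Let $z,z'$ be core sources, and let $y$ lie in a target cell $A$ with $q_z(A)\ge\alpha$. Then*

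$$\langle y,z'-z\rangle-\varphi(z')+\varphi(z)\le\eta\log(1/\alpha)+8\eta.$$

*Proof.* Put $v=z'-z$ and $z_s=z+sv$, so that $|v|\le2$. The triangle $\mathrm{conv}\{0,z,z'\}$ lies in $\mathcal K$ and has area at most $1/2$. Covariance matrices are symmetric, so Lemma 6 bounds the curl of $m$ on this triangle by $2\delta$. Stokes' theorem gives

$$\Big|\varphi(z')-\varphi(z)-\int_0^1\langle m(z_s),v\rangle\,ds\Big|\le\delta.\tag{10}$$

Let $g(s)=\langle y-m(z_s),v\rangle$ and $f(s)=q_{z_s}(A)$. Covariance matrices are positive semidefinite, and $A$ has diameter at most $r$. Lemma 6 therefore yields

$$g'\le4\delta,\qquad f'\ge\frac{f\,(g-2r)}\eta-2\delta.$$

With $b=2r+2\delta\eta/\alpha$, the second inequality reads

$$f'\ge\frac{f\,(g-b)}\eta+\frac{2\delta}\alpha(f-\alpha).\tag{11}$$

We claim that

$$\int_0^1g\le\eta\log(1/\alpha)+b+4\delta.\tag{12}$$

This is immediate if $g<b+4\delta$ everywhere. Otherwise, let $s^*$ be the largest $s\in[0,1]$ with $g(s)\ge b+4\delta$. Since $g'\le4\delta$, we have $g\ge b$ on $[0,s^*]$.

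On this interval, (11) gives $(f-\alpha)'\ge\frac{2\delta}\alpha(f-\alpha)$. Since $f(0)\ge\alpha$, Grönwall's inequality gives $f\ge\alpha$ throughout. Applying (11) again yields $(\log f)'\ge(g-b)/\eta$. Because $f\le1$,

$$\int_0^{s^*}(g-b)\le\eta\log(1/\alpha).$$

Beyond $s^*$ we have $g<b+4\delta$, which proves (12).

Finally, $\delta\le\alpha\le\eta$ implies $b+5\delta\le\eta/2+2\eta+5\eta\le8\eta$. Combine (10) and (12). ∎

**Lemma 8.** *If $\delta\le\alpha$, then $\Delta(\sigma)\le\eta(20+\log(1/\alpha))+8\tau$.*

*Proof.* Let $i'$ be the source that receives target $\sigma(i)$ in an optimal assignment. Put $\varphi_i=\varphi(x_i)$ for $i\in S$, and $\varphi_i=0$ otherwise. The map $i\mapsto i'$ is a permutation, so

$$\Delta(\sigma)=\frac1n\sum_i\Big[\langle y_{\sigma(i)},x_{i'}-x_i\rangle-\varphi_{i'}+\varphi_i\Big].$$

Each summand is at most $4\max\{1,|x_i|,|x_{i'}|\}$. The indices with $i\notin S$ or $i'\notin S$ therefore contribute at most $8\tau$.

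The stored pairs with a core source occupy at most $M^2$ product cells. Cells holding fewer than $3\alpha n$ pairs account for at most $3\alpha M^2n=3\eta n$ pairs. Among the remaining indices, these contribute at most $12\eta$.

For every other index $i$, let $A$ be the cell of $y_{\sigma(i)}$. The function $\psi_{x_i}$ equals $1$ on the source cell of $x_i$. Hence

$$q_{x_i}(A)\ge\frac{3\alpha\,e^{-1/2}}{e^{1/2}}\ge\alpha,$$

and Lemma 7 bounds the summand by $\eta\log(1/\alpha)+8\eta$. Adding the three contributions completes the proof. ∎
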